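\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Lv}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\dia}{\Diamond}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\sem}[1]{[\![#1]\!]}

\begin{document}

\title{Kozen's Axiomatization Needs Every Level\\ of the Alternation Hierarchy}
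\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a valid formula of the modal $\mu$-calculus can be derived from Kozen's axioms without leaving a fragment to which it belongs. A fragment is a set of formulas that contains basic modal logic and is closed under subformulas, substitution, and replacing modal subformulas by constants.

For every formula $\varphi$ we construct a valid $\Pi_2$-formula with four bound variables that is derivable inside a fragment only if the fragment can express $\varphi$. Hence a complete fragment containing $\Pi_2$ is as expressive as the whole $\mu$-calculus. We also show that, for every $n\geq2$, some $\Pi_2$-formula has a derivation of alternation depth $n+1$ but none of depth $n$. The proofs turn a failure of interpolation into a modal algebra that has all the fixpoints of the fragment and refutes a valid formula.

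Two positive results mark the limits of this phenomenon. Kozen's axioms are complete inside the alternation-free fragment. And the validities built from a finite set of $\mu$-definable connectives can all be derived with a fixed finite set of further connectives.

\smallskip\noindent
\textbf{Keywords.} modal $\mu$-calculus, axiomatization, alternation hierarchy, interpolation, modal algebra
\end{abstract}

\section{Introduction}

Many modal fixpoint logics are obtained by selecting some formulas of the modal $\mu$-calculus and closing them under substitution. Examples are CTL, the flat fixpoint logics of Santocanale \& Venema~\cite{SV}, and the languages $\Lv_n$ of formulas of alternation depth at most $n$. Each such language inherits an axiom system from Kozen~\cite{Kozen}.

\begin{definition}
Kozen's system consists of the basic modal logic $\K$, with modus ponens and necessitation, together with the axiom and the rule
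\[
\gamma[\mu x.\gamma/x]\to\mu x.\gamma,
\qquad\qquad
\frac{\gamma[\psi/x]\to\psi}{\mu x.\gamma\to\psi}\,.
\]
We write $\K(\F)\vdash\varphi$ if $\varphi$ has a derivation all of whose lines belong to the set $\F$. We call $\K(\F)$ \emph{complete} if it derives every valid formula of $\F$.
\end{definition}

Walukiewicz~\cite{Wal} proved that the unrestricted system is complete. Santocanale \& Venema observe that this leaves $\K(\F)$ undecided, since the full system need not be conservative over it. They prove completeness for flat logics with untied connectives, and for all flat logics after adding finitely many axioms and rules per connective. Their work raises a general question: how far outside its own fragment must the proof of a fixpoint formula go?

We show that, once a single alternation is allowed, proofs need the whole $\mu$-calculus. Fragments are defined by the closure conditions of Definition~\ref{d:fragment}, and $\Pi_2$ is the class of $\nu\mu$-formulas. Our first main result, Theorem~\ref{t:every}, associates with each formula $\varphi$ a valid $\Pi_2$-formula $\theta_\varphi$ with four bound variables such that, for every fragment $\F$,
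\begin{center}
if $\K(\F)\vdash\theta_\varphi$, then $\varphi$ is equivalent to a formula of $\F$.
\end{center}
So no bound on the alternation depth of derivations suffices for the $\Pi_2$-validities. Our second main result, Theorem~\ref{t:strict}, shows that each level contributes:
\begin{center}
for every $n\geq2$, the system $\K(\Lv_{n+1})$ derives a $\Pi_2$-formula that $\K(\Lv_n)$ does not.
\end{center}
Such examples cannot be alternation-free, because $\K(\Lv_1)$ is complete (Theorem~\ref{t:af}). Nor can the examples for all $n$ be built from finitely many connectives (Theorem~\ref{t:finite}).

The separating formulas are consistency statements. Suppose that $\alpha_1\land\alpha_2$ is unsatisfiable. From $\alpha_1$ and $\alpha_2$ we build a monotone map on pairs of sets that preserves disjointness. By transfinite induction its least fixpoint is a disjoint pair, and the formula $\Con(\alpha_1,\alpha_2)$ says so. This is the argument by which Kripke~\cite{Kripke} shows his least truth predicate to be consistent. Kozen's rule, however, asks for a \emph{definable} disjoint prefixpoint. An interpolant for $\alpha_1\to\neg\alpha_2$ supplies one, and Theorem~\ref{t:interp} shows that nothing else will do: a fragment that derives $\Con(\alpha_1,\alpha_2)$ contains an interpolant.

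The proof of that theorem is algebraic. If there is no interpolant, we find two ultrafilters that the fragment cannot distinguish. Over them we build an algebra of eventually periodic sequences in which $\Con(\alpha_1,\alpha_2)$ fails. The main work is to show that this algebra, although it is not complete, has all the nested fixpoints of the fragment for all values of the parameters.

Earlier completeness results for fragments concern logics without alternation. The theorem of~\cite{SV} was carried over to coalgebraic logics by Schr\"oder \& Venema~\cite{SchV} and to converse modalities by Enqvist~\cite{Enq}, in both cases for restricted classes of flat connectives. Rooduijn \& Venema~\cite{RV} treat the continuous $\mu$-calculus. Santocanale~\cite{San} analyses the alternation-free operations of the free algebras of the full calculus, and Theorem~\ref{t:af} is close to that work. We know of no earlier answer for $\K(\Lv_n)$ with $n\geq2$. The completeness proofs for the full calculus in~\cite{Wal,ESV,Tam} pass through disjunctive normal forms, which may have high alternation depth. By our results, auxiliary formulas of high depth occur in any such proof. The same goes for any translation into Kozen's system of an analytic cyclic calculus such as that of~\cite{Stir}.

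Some of our tools have precedents. Craig interpolation holds for the full calculus~\cite{DH} and for its alternation-free part~\cite{MV}. D'Agostino \& Lenzi~\cite{DL} showed that bisimulation quantifiers over a low level of the hierarchy give the whole calculus, and the description of automaton runs in Theorem~\ref{t:every} rests on the same idea. Ultrafilters serve as successors of new states in the rigidness proofs of~\cite{San,SV}. Sequences modulo finite differences are used in~\cite{San} to build $\mu$-algebras without a completion. The algebra of Section~\ref{s:algebra} and the existence proof for its fixpoints appear to be new.

We work with one modality. Remark~\ref{r:poly} extends Theorems~\ref{t:interp} and~\ref{t:every} to polymodal logic.

\paragraph{Overview of the paper.}
Section~\ref{s:prelim} fixes the terminology, and Section~\ref{s:con} defines the consistency statements. Section~\ref{s:main} states the interpolation theorem and derives the main results from it. That theorem is proved in Sections~\ref{s:algebra} and~\ref{s:fix}. Section~\ref{s:pos} contains the two positive results.

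\section{Preliminaries}\label{s:prelim}

\subsection*{Formulas and fragments}

Formulas are given by
\[
\varphi::=p\mid\neg p\mid\top\mid\bot\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\dia\varphi\mid\Box\varphi\mid\mu x.\varphi\mid\nu x.\varphi,
\]
where bound variables are not negated. We identify formulas that differ only in the names of bound variables, and we call free variables \emph{letters}. Negation of compound formulas is defined by duality. Substitution avoids capture, and when it replaces $p$ by $\psi$ it replaces $\neg p$ by $\neg\psi$. Validity and equivalence refer to all Kripke models. We assume familiarity with the evaluation game, played by Eve and Adam, and with invariance under bisimulation.

A \emph{chain} in a formula is a sequence of nested subformulas $\eta_1x_1.\psi_1,\dots,\eta_kx_k.\psi_k$ in which each $x_j$ with $j<k$ is free in $\eta_{j+1}x_{j+1}.\psi_{j+1}$. Its \emph{depth} is the number of maximal blocks of equal binders in $\eta_1\cdots\eta_k$. The set $\Lv_n$ consists of the formulas whose chains have depth at most $n$. Such a formula is in $\Sigma_n$ if all its chains of depth $n$ start with $\mu$, and in $\Pi_n$ if they all start with $\nu$. This is Niwi\'nski's hierarchy, see~\cite{AN}, and $\Lv_1$ is the alternation-free fragment. We write $\V_k$ for the set of formulas that can be written with $k$ names for bound variables.

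\begin{definition}\label{d:fragment}
A \emph{pruning} of a formula is obtained by replacing some occurrences of subformulas $\dia\chi$ or $\Box\chi$ by $\top$ or $\bot$. A \emph{fragment} is a set of formulas that contains the fixpoint-free ones and is closed under subformulas, substitution and pruning.
\end{definition}

Fragments are closed under the Boolean and modal connectives, by substitution. The sets $\Lv_n$ and $\V_k$ are fragments. So is the set $\C_m$ generated under substitution by the fixpoint-free formulas and the formulas of length at most $m$, where literals have length one. The fragment $\C_m$ is generated by finitely many connectives, and any language so generated is contained in some $\C_m$.

\subsection*{$\F$-algebras}

A \emph{modal algebra} is a Boolean algebra with an operation $\dia$ that preserves finite joins. We interpret $\mu$ as a least prefixpoint and $\nu$ as a greatest postfixpoint, when these exist. For a fragment $\F$, an \emph{$\F$-algebra} is a modal algebra in which every formula of $\F$ has a value under every valuation. The system $\K(\F)$ is sound for $\F$-algebras, and its Lindenbaum--Tarski algebra is one. So, for $\varphi\in\F$,
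\begin{equation}\label{e:alg}
\K(\F)\vdash\varphi\quad\text{iff}\quad\varphi=\top\text{ holds in all $\F$-algebras.}
\end{equation}
We use Beki\v{c}'s principle in its form for posets, see~\cite[\S1]{San}: if a simultaneous least prefixpoint can be computed one variable at a time, then it exists and equals the result.

\subsection*{Automata and games}

For a finite set $S$ of formulas, put $\nabla S=\Box\bigvee S\land\bigwedge_{\psi\in S}\dia\psi$. A set $R\subseteq\prod_jS_j$ is \emph{full} if it projects onto every $S_j$. Every modal algebra satisfies the distributive law
\begin{equation}\label{e:nabla}
\bigwedge_j\nabla\{w^j_q\mid q\in S_j\}=\bigvee_{R\text{ full}}\nabla\Big\{\bigwedge_jw^j_{q_j}\Bigm|\vec q\in R\Big\}.
\end{equation}

An \emph{automaton} over a set $P$ of letters is a tuple $\bbA=(Q,q_I,\delta,\Omega)$. Here $Q$ is finite, $q_I\in Q$, and $\Omega:Q\to\omega$ assigns priorities. Each $\delta_q$ is a finite disjunction of terms $\lambda\land\nabla S$, with $\lambda$ a conjunction of $P$-literals and $S\subseteq Q$. Acceptance is defined by a game. At a position $(q,v)$, Eve chooses a disjunct of $\delta_q$ whose $\lambda$ holds at $v$, and a full relation between $S$ and the successors of $v$. Adam then chooses a pair in this relation. A player who cannot move loses, and Eve wins an infinite play if the largest priority seen infinitely often is even.

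We use the following results.
\begin{itemize}
\item[(F1)] Every valid formula is derivable in Kozen's system~\cite{Wal}.
\item[(F2)] For every formula one can compute an automaton, over the same letters, that accepts exactly its pointed models~\cite{JW}.
\item[(F3)] For $n\geq2$, no formula of $\Lv_n$ defines the winning region of the even player in parity games with priorities $0,\dots,n$ \cite{Brad,Arn}.
\item[(F4)] For every $k$, some polymodal formula is not equivalent to a formula of $\V_k$ \cite{BGL}.
\item[(F5)] Rabin games are determined, and if the player with the Rabin condition wins, then he wins positionally, see~\cite{Ziel}.
\end{itemize}

\section{The formulas $\Con(\alpha_1,\alpha_2)$}\label{s:con}

\begin{definition}
Let $P,H_1,H_2$ be disjoint finite sets of letters. An \emph{exclusive pair} consists of formulas $\alpha_1,\alpha_2$ such that the letters of $\alpha_i$ lie in $P\cup H_i$ and $\alpha_1\land\alpha_2$ is unsatisfiable. An \emph{interpolant} for the pair is a formula $\iota$ with letters in $P$ such that $\alpha_1\to\iota$ and $\alpha_2\to\neg\iota$ are valid.
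\end{definition}

Fix an exclusive pair and put $H=H_1\cup H_2$. Take fresh variables $x_1,x_2,b_1,b_2$, and $o_p$ for $p\in H$. Put $o=\bigvee_{p\in H}o_p$. We call the states satisfying $o$ \emph{ports}. A state will obtain the value of a letter $p\in H$ by looking through its $o_p$-port, where $x_1$ means true and $x_2$ means false.

\begin{definition}
The formula $\alpha_i^*(x_1,x_2)$ is obtained from $\alpha_i$ in two steps. First \emph{relativize}: replace each $\dia\chi$ by $\dia(\neg o\land\chi)$ and each $\Box\chi$ by $\Box(o\lor\chi)$. Then, for $p\in H_i$, replace the literals
\[
p\ \text{ by }\ \dia(o_p\land\dia x_1),\qquad\neg p\ \text{ by }\ \Box(\neg o_p\lor\Box x_2).
\]
The result is positive in $x_1$ and $x_2$. Put
\begin{align*}
\Phi_1(x_1,x_2)&=\neg b_2\land(b_1\lor\alpha_1^*),&\tau_1&=\mu x_1.\Phi_1(x_1,\mu x_2.\Phi_2(x_1,x_2)),\\
\Phi_2(x_1,x_2)&=\neg b_1\land(b_2\lor\alpha_2^*),&\tau_2&=\mu x_2.\Phi_2(\mu x_1.\Phi_1(x_1,x_2),x_2),
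\end{align*}
and $\Con(\alpha_1,\alpha_2)=\neg(\tau_1\land\tau_2)$.
\end{definition}

By Beki\v{c}'s principle, $(\tau_1,\tau_2)$ is the least prefixpoint of $(\Phi_1,\Phi_2)$.

\begin{proposition}\label{p:con}
The formula $\Con(\alpha_1,\alpha_2)$ is valid. If $\alpha_1,\alpha_2\in\Sigma_2\cap\V_2$, then it belongs to $\Pi_2\cap\V_4$.
\end{proposition}

\begin{proof}
Let $X_1,X_2$ be disjoint subsets of a Kripke model $\mathbb S$. Obtain $\mathbb S'$ by deleting the edges into ports and interpreting each $p\in H$ as the set $\dia(o_p\land\dia X_1)$, computed in $\mathbb S$. This set is disjoint from $\Box(\neg o_p\lor\Box X_2)$. By monotonicity in the literals, $\alpha_i^*(X_1,X_2)\subseteq\sem{\alpha_i}^{\mathbb S'}$. So the two sets $\alpha_i^*(X_1,X_2)$ are disjoint, and hence so are the two sets $\Phi_i(X_1,X_2)$. Disjointness also passes to unions of increasing chains. It therefore holds for all ordinal approximants of $(\tau_1,\tau_2)$.

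A chain in $\tau_i$ consists of at most two $\mu$-binders followed by a chain coming from $\alpha_1$ or $\alpha_2$. Only two bound variables have been added. This gives the second statement.
\end{proof}

When an interpolant is available, it can replace the transfinite induction.

\begin{proposition}\label{p:converse}
Suppose that $\Con(\alpha_1,\alpha_2)\in\Lv_n$, and that $\K(\Lv_n)$ derives $\alpha_1\to\iota$ and $\alpha_2\to\neg\iota$ for an interpolant $\iota$. Then $\K(\Lv_n)\vdash\Con(\alpha_1,\alpha_2)$.
\end{proposition}

\begin{proof}
Let $A$ be an $\Lv_n$-algebra with a valuation. Let $A'$ be $A$ with the diamond $x\mapsto\dia(\neg o\land x)$. Relativization does not change chains, so $A'$ is an $\Lv_n$-algebra. Let $w$ be the value of $\iota$ in $A'$, and put
\[
y_1=\neg b_2\land(b_1\lor w),\qquad y_2=\neg b_1\land(b_2\lor\neg w).
\]
Then $y_1\land y_2=\bot$. Give each $p\in H$ the value $\dia(o_p\land\dia y_1)$, computed in $A$. This does not affect $w$. As in the previous proof, $\alpha_i^*(y_1,y_2)$ is below the value of $\alpha_i$ in $A'$, which is below $w$ for $i=1$ and below $\neg w$ for $i=2$. Thus $\Phi_i(y_1,y_2)\leq y_i$. It follows that $\tau_1\land\tau_2\leq y_1\land y_2=\bot$, and \eqref{e:alg} applies.
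\end{proof}

\section{Incompleteness}\label{s:main}

Both main results rest on the following theorem, whose proof occupies the next two sections.

\begin{theorem}\label{t:interp}
Let $\F$ be a fragment and let $\alpha_1,\alpha_2$ be an exclusive pair. If $\K(\F)\vdash\Con(\alpha_1,\alpha_2)$, then the pair has an interpolant in $\F$.
\end{theorem}

\subsection{Every formula is needed}

\begin{theorem}\label{t:every}
For every formula $\varphi$ one can compute a valid formula $\theta_\varphi\in\Pi_2\cap\V_4$ such that every fragment $\F$ with $\K(\F)\vdash\theta_\varphi$ contains a formula equivalent to $\varphi$.
\end{theorem}

\begin{proof}
Let $P$ be the set of letters of $\varphi$, and let $\bbA$ be an automaton over $P$. Regard its states as fresh letters. Let $\pr_d$ and $\pr_{<d}$ be the disjunctions of the states of priority $d$ and of priority below $d$. Put
\begin{equation}\label{e:fin}
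\Box^*\psi=\nu z.\,\psi\land\Box z,\qquad
\fin_d=\mu y.\nu z.\,(\pr_d\to\Box y)\land(\pr_{<d}\to\Box z),
\end{equation}
\[
\run(\bbA)=q_I\land\Box^*\Big(\bigwedge_{q\neq q'}\neg(q\land q')\land\bigwedge_q(q\to\delta_q)\land\bigwedge_{d\in\Omega[Q]\text{ odd}}\fin_d\Big).
\]
This formula is in $\Sigma_2\cap\V_2$. Where it holds, each reachable point carries exactly one state. Then $\fin_d$ says that no path stays within the priorities $\leq d$ and meets $d$ infinitely often. So the labelling is a winning strategy for Eve, and $\bbA$ accepts. Conversely, suppose that $\bbA$ accepts a pointed model. The tree of plays that follow a winning strategy is $P$-bisimilar to the model and satisfies $\run(\bbA)$.

By (F2), choose automata $\bbA_1$ for $\varphi$ and $\bbA_2$ for $\neg\varphi$, with disjoint state sets $H_1,H_2$. The formulas $\alpha_i=\run(\bbA_i)$ form an exclusive pair. If $\iota$ is an interpolant, then invariance under $P$-bisimulation shows that $\varphi\to\iota$ and $\neg\varphi\to\neg\iota$ are valid. Put $\theta_\varphi=\Con(\alpha_1,\alpha_2)$, and apply Proposition~\ref{p:con} and Theorem~\ref{t:interp}.
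\end{proof}

\begin{corollary}\label{c:main}
\begin{enumerate}
\item If a fragment $\F$ contains $\Pi_2\cap\V_4$ and $\K(\F)$ is complete, then every formula is equivalent to one in $\F$.
\item For $n\geq2$ the system $\K(\Lv_n)$ is incomplete. It remains so if the substitution instances in $\Lv_n$ of finitely many valid formulas are added as axioms.
\item For every $k$ there is a valid polymodal formula in $\Pi_2\cap\V_4$ that is not derivable in $\K(\V_k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part~1 is immediate. For part~2, by (F1) the added formulas are derivable in $\K(\Lv_m)$ for some $m\geq n$, and then so are their instances in $\Lv_n$. By (F3) some $\varphi$ has no equivalent in $\Lv_m$, and $\theta_\varphi$ is not derivable. Part~3 follows from (F4) and Remark~\ref{r:poly}.
\end{proof}

\subsection{Every level is needed}

\begin{theorem}\label{t:strict}
For every $n\geq2$ there is a formula in $\Pi_2\cap\V_4$ that is derivable in $\K(\Lv_{n+1})$ but not in $\K(\Lv_n)$.
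\end{theorem}

\begin{proof}
We view Kripke models as parity games between players $1$ and $2$. A letter $m_1$ marks the positions of player~$1$, and $m_2=\neg m_1$. The priorities are given by Boolean formulas $\pr_0,\dots,\pr_n$ in other letters, which are satisfiable, mutually exclusive and exhaustive. Let $P$ be the set of all these letters. Odd priorities are \emph{bad} for player~$1$, and even ones for player~$2$. The winning region of player $i$ is defined by
\[
W_i=\eta_nz_n\cdots\eta_0z_0.\bigvee_{d\leq n}(\pr_d\land\bigcirc_iz_d),
\qquad\bigcirc_iz=(m_i\land\dia z)\lor(\neg m_i\land\Box z),
\]
where $\eta_d=\mu$ if $d$ is bad for $i$, and $\eta_d=\nu$ otherwise. We have $W_i\in\Lv_{n+1}$, and $W_2=\neg W_1$ in every $\Lv_{n+1}$-algebra.

Let $H_i=\{p_i\}$, where $p_i$ marks the successors chosen by player $i$. Put
\[
\Box_iz=(m_i\to\Box(p_i\to z))\land(\neg m_i\to\Box z).
\]
Define $\Box_i^*$ and $\fin_{i,d}$ as in \eqref{e:fin}, with $\Box_i$ in place of $\Box$, and let
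\[
\alpha_i=\Box_i^*\Big((m_i\to\dia p_i)\land\bigwedge_{d\text{ bad for }i}\fin_{i,d}\Big)\ \in\ \Sigma_2\cap\V_2.
\]

We show that $\alpha_i\leq W_i$ in every $\Lv_{n+1}$-algebra. Note that $\Box_i$ preserves finite meets and that $\alpha_i\land\Box_iz\leq\bigcirc_iz$. Let $W^{d}(z_d,\dots,z_n)$ be the subformula of $W_i$ that has the binders $\eta_{d-1},\dots,\eta_0$. We prove the following by induction on $d\leq n+1$, for all elements $u,z_d,\dots,z_n$:
\begin{quote}
if $u\leq\alpha_i$, $\;u\land\pr_{<d}\leq\Box_iu$, and $u\land\pr_j\leq\Box_iz_j$ for $d\leq j\leq n$, then $u\leq W^d(z_d,\dots,z_n)$.
\end{quote}
The case $d=0$ is clear. Assume the statement for $d$, and let $u$ satisfy the hypotheses for $d+1$. Put $w=W^{d+1}(z_{d+1},\dots,z_n)$.

If $\eta_d=\nu$, the statement for $d$ with $z_d=u$ shows that $u$ is a postfixpoint, so $u\leq w$. If $\eta_d=\mu$, put
\[
y=u\to w,\qquad y'=\nu z.\,(\pr_d\to\Box_iy)\land(\pr_{<d}\to\Box_iz).
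\]
The element $u\land y'$ satisfies the hypotheses for $d$ with $z_d=w$, because $u\land y'\land\pr_d\leq\Box_i(u\land y)\leq\Box_iw$. Hence $u\land y'\leq W^d(w,z_{d+1},\dots,z_n)=w$, that is, $y'\leq y$. So $y$ is a prefixpoint of the body of $\fin_{i,d}$. We obtain $u\leq\fin_{i,d}\leq y$, and thus $u\leq w$. This completes the induction. Taking $d=n+1$ and $u=\alpha_i$ gives $\alpha_i\leq W_i$.

It follows that $\alpha_1,\alpha_2$ is an exclusive pair. By \eqref{e:alg} and Propositions~\ref{p:con} and~\ref{p:converse}, the formula $\Con(\alpha_1,\alpha_2)$ is in $\Pi_2\cap\V_4$ and is derivable in $\K(\Lv_{n+1})$.

If player $i$ wins from the root of a tree, we can mark a winning strategy with $p_i$, and then $\alpha_i$ holds at the root. So every interpolant agrees with $W_1$ on trees, and hence on all models. By (F3) no interpolant lies in $\Lv_n$. By Theorem~\ref{t:interp}, $\K(\Lv_n)$ does not derive $\Con(\alpha_1,\alpha_2)$.
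\end{proof}

\section{An algebra of eventually periodic sequences}\label{s:algebra}

In this section and the next we fix a fragment $\F$ and an exclusive pair $\alpha_1,\alpha_2$ that has no interpolant in $\F$.

\subsection{The frame $M$}

Let $N$ be a Kripke model in which every satisfiable formula is true somewhere; a disjoint union will do. Let $D_0$ be the Boolean algebra of subsets of $N$ that are defined by formulas of $\F$ with letters in $P$. No member of $D_0$ contains $\sem{\alpha_1}^N$ and avoids $\sem{\alpha_2}^N$, since its defining formula would be an interpolant.

The frame $M$ is obtained from $N$ by giving each $v\in N$ a new successor $(v,p)$ for every $p\in H$. These new points, the ports, have no successors in $M$. Put
\[
O_p=N\times\{p\},\qquad O^i=N\times H_i,\qquad O=O^1\cup O^2,\qquad C=\{(v,p)\in O\mid v\in\sem{p}^N\}.
\]
Let $D$ be the Boolean algebra of the sets $X\subseteq M$ such that $X\cap N\in D_0$ and $X\cap O$ is a union of sets $O_p$.

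\begin{lemma}\label{l:uf}
There are Boolean homomorphisms $h_1,h_2:\wp(M)\to2$ that agree on $D$ and satisfy $h_i(\sem{\alpha_i}^N)=1$.
\end{lemma}

\begin{proof}
If $X,Y\in D$ contain $\sem{\alpha_1}^N$ and $\sem{\alpha_2}^N$ respectively, then $X\cap Y\neq\emptyset$. So some ultrafilter $U$ of $D$ contains all such $X$ and $Y$. Every member of $U$ meets $\sem{\alpha_i}^N$, since otherwise its complement would be in $U$. Extend $U\cup\{\sem{\alpha_i}^N\}$ to an ultrafilter of $\wp(M)$.
\end{proof}

We write $h$ for the common restriction of $h_1$ and $h_2$ to $D$.

Let $\Sigma(\psi)$ be the set of occurrences of subformulas in $\psi$. The \emph{table} of $\psi$ under a valuation lists the values of all these occurrences, each bound variable receiving the value of its binder. On $M$ we need a variant in which the ports receive information from outside. Given a valuation $V$ in $\wp(M)$ and $Z\in\wp(O)^{\Sigma(\psi)}$, let
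\[
t_\psi(V,Z)\in\wp(M)^{\Sigma(\psi)}
\]
be the table computed by the usual clauses, with one exception: an occurrence $\dia\chi$ or $\Box\chi$ holds at a port iff that port belongs to $Z_\chi$. This table is monotone in $Z$ and in the letters that occur only positively.

\begin{lemma}\label{l:D}
If $\psi\in\F$ and all entries of $V$ and $Z$ lie in $D$, then all entries of $t_\psi(V,Z)$ lie in $D$.
\end{lemma}

\begin{proof}
It suffices to treat the entry of $\psi$ itself. The others then follow from the outside in, because $\F$ is closed under subformulas.

Consider the evaluation game, in which modal positions at ports are terminal and are decided by $Z$. A play that reaches a port stays there. Since $V$ and $Z$ do not distinguish the points of $O_p$, the winner of a position $(\chi,(v,p))$ does not depend on $v$. In particular the value of $\psi$ meets $O$ in a union of sets $O_p$.

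Prune an occurrence $\dia\chi$ to $\top$ if Eve wins $\chi$ at some port. Prune an occurrence $\Box\chi$ to $\bot$ if Adam wins $\chi$ at some port. Call the result $\psi'$. At any $v\in N$, the owner of a pruned occurrence wins by moving to a port. At every other modal occurrence, a move to a port loses. So the winning regions do not change if we make the former positions terminal and delete the latter moves. What remains over $N$ is the evaluation game of $\psi'$ on $N$. As $\psi'\in\F$ and $\F$ is closed under substitution, the value of $\psi$ meets $N$ in a member of $D_0$.
\end{proof}

\subsection{The algebra $A$}

A \emph{cell} is a pair $k=(i,s)$ with $i\in\{1,2\}$ and $s\in\omega$. We think of it as a copy of $M$ at level $s$.

\begin{definition}
The Boolean algebra $A$ consists of the families $X=(X_{i,s})$ of subsets of $M$ for which there is a periodic sequence $(\bar X_s)_{s\in\bbZ}$ in $D$ with
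\[
X_{1,s}=X_{2,s}=\bar X_s\quad\text{for all large }s.
\]
The Boolean operations are computed cell by cell.
\end{definition}

The sequence $\bar X$ is determined by $X$. We shall use repeatedly that an inequality between periodic sequences holds everywhere if it holds for large $s$. Define homomorphisms $A\to2$ by
\[
\ell_s(X)=h(\bar X_s)\quad(s\in\bbZ),\qquad r_{i,s}(X)=h_i(X_{i,s})\quad(s\geq0),\qquad r_{i,-1}=\ell_{-1}.
\]

These homomorphisms will act as the successors of the ports. In the cell $(i,s)$, a port in $O^i$ sees $r_{1,s-1}$ if its letter is true and $r_{2,s-1}$ if its letter is false. The other ports see $\ell_{s-1}$. Formally, for bits $a_1,a_2,c$, let $\pi_i(a_1,a_2;c)$ be the union of
\[
O^i\cap C\ \text{ if }a_1=1,\qquad O^i\setminus C\ \text{ if }a_2=1,\qquad O^{3-i}\ \text{ if }c=1.
\]
When $a_1=a_2$ the set $C$ plays no role, and we obtain the symmetry on which the construction depends:
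\begin{equation}\label{e:swap}
\pi_1(a,a;c)=\pi_2(c,c;a)\in D.
\end{equation}

\begin{definition}
For $X\in A$ and a cell $k=(i,s)$, put
\[
E_kX=\pi_i\big(r_{1,s-1}(X),\,r_{2,s-1}(X);\,\ell_{s-1}(X)\big),\qquad(\dia X)_k=\dia^MX_k\cup E_kX.
\]
\end{definition}

For large $s$ the set $E_{i,s}X$ is $O$ or $\emptyset$, according to $\ell_{s-1}(X)$. Moreover $D$ is closed under $\dia^M$, by Lemma~\ref{l:D}. Hence $\dia X\in A$. Each $E_k:A\to\wp(O)$ is a Boolean homomorphism. It follows that $A$ is a modal algebra, and that
\begin{equation}\label{e:modal}
(\heartsuit X)_k=(N\cap\heartsuit^MX_k)\cup E_kX\qquad\text{for }\heartsuit\in\{\dia,\Box\}.
\end{equation}

\section{Fixpoints in $A$}\label{s:fix}

We first give a criterion for a map on $A$ to have a least prefixpoint. It makes no assumption on how the map was obtained, and so it applies to nested fixpoints as well.

Let $\Sigma$ be a finite set with a distinguished element. We write $Y^\circ$ for the distinguished entry of a $\Sigma$-tuple $Y$. The maps $h_i,\ell_s,r_{i,s},\pi_i,E_k$ are applied to tuples entry by entry.

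\begin{lemma}\label{l:fix}
Let $T:A\to A^\Sigma$ and $f_k:\wp(M)\times\wp(O)^\Sigma\to\wp(M)^\Sigma$ be monotone maps such that
\begin{equation}\label{e:local}
T(X)_k=f_k\big(X_k,E_kT(X)\big)
\end{equation}
for all $X\in A$ and all cells $k$. Put
\[
g_k(Z)=f_k\big(\mu B.f_k(B,Z)^\circ,\ Z\big),
\]
where the least fixpoint is taken in $\wp(M)$. Suppose that there is a periodic sequence of maps $(\bar g_s)_{s\in\bbZ}$, each sending tuples from $D$ to tuples from $D$, with $g_{1,s}=g_{2,s}=\bar g_s$ for large $s$.

Then the map $X\mapsto T(X)^\circ$ has a least prefixpoint $X$ in $A$, and $T(X)_k=g_k(E_kT(X))$ for all $k$.
\end{lemma}

\begin{proof}
Note that $g_k$ is monotone and that $g_k(Z)^\circ=\mu B.f_k(B,Z)^\circ$. Let $\Pre$ be the set of prefixpoints in $A$, and put
\[
\mathcal S=\{Y\in A^\Sigma\mid T(X)\leq Y\text{ for some }X\in\Pre\}.
\]
Both sets are nonempty and closed under binary meets. Define $G(Y)_k=g_k(E_kY)$. By the assumption on $\bar g$, this is a monotone map $G:A^\Sigma\to A^\Sigma$. For each $s\in\bbZ$, the tuple $\ell_s(GY)$ is a monotone function of $\ell_{s-1}(Y)$.

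\medskip\noindent
\emph{Step 1: if $X\in\Pre$ and $Y=T(X)$, then $GY\leq Y$ and $GY\in\mathcal S$.}

Put $X'=(GY)^\circ$. By \eqref{e:local}, the set $X_k$ is a prefixpoint of $f_k(-,E_kY)^\circ$. So $X'\leq X$, and hence $T(X')\leq Y$. Therefore
\[
T(X')_k\leq f_k(X'_k,E_kY)=(GY)_k\leq f_k(X_k,E_kY)=Y_k.
\]
The distinguished entry of the first inequality shows that $X'\in\Pre$. This proves Step~1. By monotonicity, $\mathcal S$ is closed under $G$.

\medskip\noindent
\emph{Step 2: there is $X^*\in\Pre$ such that $\ell_s(T(X^*))\leq\ell_s(T(X))$ for all $X\in\Pre$ and $s\in\bbZ$.}

Choose $Y\in\mathcal S$ and $s_0\in\bbZ$ so that $\ell_{s_0}(Y)$ has as few entries $1$ as possible. Let $p\geq1$ be a period of $\ell(Y)$. If $s\equiv s_0\pmod p$ and $Y'\in\mathcal S$, then minimality applied to $Y\land Y'$ gives $\ell_s(Y)\leq\ell_s(Y')$. Choose $X^*\in\Pre$ with $T(X^*)\leq\bigwedge_{j<p}G^jY$. Given $X\in\Pre$ and $s\in\bbZ$, take $j<p$ with $s-j\equiv s_0\pmod p$. Then
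\[
\ell_s(T(X^*))\leq\ell_s(G^jY)\leq\ell_s(G^jT(X))\leq\ell_s(T(X)),
\]
where the last inequality comes from Step~1. From now on put $c_s=\ell_s(T(X^*))$.

\medskip\noindent
\emph{Step 3: solving the cells level by level.}

For a periodic sequence $d:\bbZ\to2^\Sigma$, put $a^d_{i,-1}=d_{-1}$ and define recursively, for $s\geq0$,
\[
Z^d_{i,s}=\pi_i(a^d_{1,s-1},a^d_{2,s-1};d_{s-1}),\qquad U^d_{i,s}=g_{i,s}(Z^d_{i,s}),\qquad a^d_{i,s}=h_i(U^d_{i,s}).
\]
All three families are monotone in $d$. The family $U^d$ need not belong to $A^\Sigma$. For $X\in\Pre$, Steps~1 and~2 and an induction on the level give $Z^c_k\leq E_kT(X)$ and $U^c_k\leq(GT(X))_k\leq T(X)_k$. Thus
\begin{equation}\label{e:lower}
U^c\leq T(X)\quad\text{and}\quad(U^c)^\circ\leq X\qquad\text{for all }X\in\Pre.
\end{equation}

For large $s$, the pair $(a^c_{1,s+1},a^c_{2,s+1})$ is determined by $(a^c_{1,s},a^c_{2,s})$ and by the residue of $s$ modulo a common period of $c$ and $\bar g$. There are finitely many such pairs, so their sequence is eventually periodic. Let $e:\bbZ\to2^\Sigma$ be the periodic sequence with
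\[
e_s=a^c_{1,s}\land a^c_{2,s}\quad\text{for large }s.
\]
Taking $X=X^*$ in \eqref{e:lower}, we get
\begin{equation}\label{e:sandwich}
e_s\leq a^c_{i,s}\leq c_s\quad\text{for large }s.
\end{equation}
Hence $e\leq c$ and $a^e\leq a^c$. Let $\{i,j\}=\{1,2\}$. For large $s$ we have
\[
a^e_{i,s+1}\ \leq\ h_i\,\bar g_{s+1}\big(\pi_i(c_s,c_s;e_s)\big)\ =\ h_j\,\bar g_{s+1}\big(\pi_j(e_s,e_s;c_s)\big)\ \leq\ a^c_{j,s+1}.
\]
The two inequalities come from $a^e\leq a^c$ and \eqref{e:sandwich}. The equality holds by \eqref{e:swap}, because $\bar g_{s+1}$ preserves $D$ and $h_1,h_2$ agree on $D$. Since also $a^e_{i,s+1}\leq a^c_{i,s+1}$, we conclude that
\begin{equation}\label{e:drop}
a^e_{i,s}\leq e_s\quad\text{for $i=1,2$ and large }s.
\end{equation}

\medskip\noindent
\emph{Step 4: the least prefixpoint.}

Choose $t\geq0$ so that, for all $s\geq t$, we have $g_{i,s}=\bar g_s$ and $e_s=a^c_{1,s}\land a^c_{2,s}$, and \eqref{e:drop} holds. Put
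\[
Z_{i,s}=\begin{cases}Z^e_{i,s}&\text{if }s\leq t,\\ \pi_i(e_{s-1},e_{s-1};e_{s-1})&\text{if }s>t,\end{cases}
\qquad W_k=g_k(Z_k).
\]
For $s>t$ we have $W_{1,s}=W_{2,s}\in D^\Sigma$, and this tuple depends periodically on $s$. So $W\in A^\Sigma$. Also $Z\leq Z^c$, and hence $W\leq U^c$. We claim that
\begin{equation}\label{e:W}
r_{i,s}(W)\leq e_s\quad\text{for }s\geq t.
\end{equation}
For $s=t$ this is \eqref{e:drop}. For $s>t$ we have $r_{1,s}(W)=r_{2,s}(W)\leq a^c_{1,s}\land a^c_{2,s}=e_s$.

Let $X=W^\circ$ and $Y=T(X)$. By \eqref{e:lower}, the element $X$ is below every prefixpoint. We show that it is a prefixpoint itself.

Since $X\leq X^*$, we have $\ell(Y)\leq c$. We prove by induction on the level that $E_kY\leq Z^c_k$ and $Y_k\leq U^c_k$. The first inequality follows from $\ell(Y)\leq c$ and, at positive levels, from the second inequality at the previous level. The second then follows from
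\[
Y_k=f_k(X_k,E_kY)\leq f_k\big(g_k(Z^c_k)^\circ,Z^c_k\big)=U^c_k.
\]
As $Y\in A^\Sigma$, for large $s$ we obtain $\ell_s(Y)=r_{i,s}(Y)\leq a^c_{i,s}$ for both values of $i$. So in fact $\ell(Y)\leq e$.

With this better bound we repeat the induction, now proving $E_kY\leq Z_k$ and $Y_k\leq W_k$. The first inequality follows as before at levels $s\leq t$, and with the help of \eqref{e:W} at levels $s>t$. The second follows from $Y_k\leq f_k(g_k(Z_k)^\circ,Z_k)=W_k$. In particular $T(X)^\circ\leq W^\circ=X$.

Thus $X$ is the least prefixpoint. Then $Y$ is the least element of $\mathcal S$, and Step~1 gives $GY=Y$.
\end{proof}

\begin{proposition}\label{p:Falg}
The algebra $A$ is an $\F$-algebra. For $\psi\in\F$ and a valuation $V$ in $A$, the table $T_\psi(V)$ of $\psi$ in $A$ satisfies
\begin{equation}\label{e:table}
T_\psi(V)_k=t_\psi\big(V_k,E_kT_\psi(V)\big)\quad\text{for every cell }k.
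\end{equation}
\end{proposition}

\begin{proof}
We show by induction on $\psi$ that, for every $V$, the table exists and satisfies \eqref{e:table}. The atomic and Boolean cases are immediate, and the modal cases are \eqref{e:modal}.

Let $\psi=\mu x.\gamma$. Take $\Sigma=\Sigma(\gamma)$, with $\gamma$ distinguished, and put
\[
T(X)=T_\gamma(V[x\mapsto X]),\qquad f_k(B,Z)=t_\gamma(V_k[x\mapsto B],Z).
\]
These maps are monotone, and \eqref{e:local} is the induction hypothesis. The tuple $g_k(Z)$ is $t_\psi(V_k,Z)$ without the entry for $\psi$, which repeats the entry for $\gamma$. For large $s$, the values in the cell $(i,s)$ of the finitely many letters of $\psi$ lie in $D$, do not depend on $i$, and are periodic in $s$. By Lemma~\ref{l:D}, the hypothesis on $\bar g$ is satisfied. Lemma~\ref{l:fix} now yields the value of $\psi$ and equation \eqref{e:table}.

For $\psi=\nu x.\gamma$, apply the same argument to the maps $X\mapsto\neg T(\neg X)$ and $(B,Z)\mapsto\neg f_k(\neg B,O\setminus Z)$. They satisfy the hypotheses of Lemma~\ref{l:fix}, because $E_k$ commutes with complements and $D$ is a Boolean algebra containing $O$.
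\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:interp}]
We have assumed that there is no interpolant in $\F$. We may also assume that $\Con(\alpha_1,\alpha_2)\in\F$, so that $\tau_i,\Phi_i,\alpha_i^*\in\F$. By \eqref{e:alg} and Proposition~\ref{p:Falg}, it suffices to refute this formula in $A$.

In every cell, interpret $q\in P$ as $\sem{q}^N$ and $o_p$ as $O_p$. Interpret $b_i$ as $M$ in the cell $(i,0)$ and as $\emptyset$ in all other cells. Let $X^1,X^2\in A$ be the values of $\tau_1,\tau_2$, so that $\Phi_i(X^1,X^2)\leq X^i$. We show by induction on $s\geq0$ that
\[
r_{1,s}(X^1)=r_{2,s}(X^2)=1.
\]
For $s=0$ this holds because $X^i_{i,0}=M$. Let $k=(i,s)$ with $s>0$. By the induction hypothesis,
\[
O^i\cap C\subseteq E_kX^1,\qquad O^i\setminus C\subseteq E_kX^2.
\]
We compute $\alpha_i^*(X^1,X^2)$ in the cell $k$ by means of \eqref{e:table}. Let $v\in N$ and $p\in H_i$. If $p$ holds at $v$ in $N$, then $\dia(o_p\land\dia x_1)$ holds at $v$. If $p$ fails there, then $\Box(\neg o_p\lor\Box x_2)$ holds at $v$. On $N$, the relativized modalities are those of $N$. By monotonicity in the literals,
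\[
\sem{\alpha_i}^N\subseteq\alpha_i^*(X^1,X^2)_k=\Phi_i(X^1,X^2)_k\subseteq X^i_k.
\]
Lemma~\ref{l:uf} gives $r_{i,s}(X^i)=1$, which completes the induction.

For large $s$ it follows that $\ell_s(X^1)=\ell_s(X^2)=1$. Hence $X^1\land X^2\neq\bot$, and $\Con(\alpha_1,\alpha_2)$ fails in $A$.
\end{proof}

\begin{remark}\label{r:poly}
Theorems~\ref{t:interp} and~\ref{t:every} hold for any finite nonempty set of actions. Choose one action to lead into and out of the ports. Only its modalities are relativized, modified in $t_\psi$, and pruned in Lemma~\ref{l:D}. The other modalities have no edges into or out of ports, and act on $A$ cell by cell. In the proof of Theorem~\ref{t:every}, the disjuncts of $\delta_q$ have the form $\lambda\land\bigwedge_a\nabla_aS_a$, and $\Box$ in \eqref{e:fin} is read as $\bigwedge_a\Box_a$. Nothing else changes.
\end{remark}

\section{Two completeness theorems}\label{s:pos}

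The formulas of Section~\ref{s:main} have alternation depth two, and they involve larger and larger fixpoint connectives. We now show that both features are necessary.

\subsection{Conjunctions of automata}

Let $\bbA$ be an automaton, and let $B$ be a modal algebra with a valuation of the letters of $\bbA$. We read $\delta$ as a map $B^Q\to B^Q$. Let $\Sol_{-1}$ be the identity on $B^Q$. For $d\geq0$, write $v[w]$ for the vector $v$ with its entries of priority $d$ replaced by $w$. Put $\Sol_d(v)=\Sol_{d-1}(v[w])$, where $w$ is the least prefixpoint (for odd $d$) or the greatest postfixpoint (for even $d$) of
\[
w\mapsto\big(\delta_q(\Sol_{d-1}(v[w]))\big)_{\Omega(q)=d}.
\]
Thus $\Sol_d$ solves the equations $q=\delta_q$ of priority at most $d$, treating the other entries as parameters. By Beki\v{c}'s principle it is given by formulas. For the largest priority $d$, the formula for the entry $q_I$ defines acceptance by $\bbA$, see~\cite{AN}.

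Call $v$ \emph{$d$-good} if $v_q\leq\delta_q(v)$ whenever $\Omega(q)\leq d$, and if, for every odd $d'\leq d$, the map $\Sol_{d'}$ is defined on all of $B^Q$ and fixes $v$. When $\Sol_d$ is defined on all of $B^Q$, its values are $d$-good. Call $v$ \emph{good} if it is $d$-good for the largest priority $d$.

The next lemma is a form of the argument for aconjunctive formulas in~\cite{Kozen,Wal}. That argument inserts contexts into fixpoint formulas. Here we use only the fixpoints of the given automata.

\begin{lemma}\label{l:product}
Let $\bbA_1,\dots,\bbA_l$ be automata that have no common model, and let $v^j$ be a good vector for $\bbA_j$ in $B$. Then the meet of the entries of the $v^j$ at the initial states is $\bot$.
\end{lemma}

\begin{proof}
Consider the following game on $\prod_jQ_j$, starting at the tuple of initial states. At $\vec q$, Eve chooses disjuncts $\lambda_j\land\nabla S_j$ of the $\delta_{q_j}$ such that $\bigwedge_j\lambda_j$ is consistent, together with a full set $R\subseteq\prod_jS_j$. Adam chooses an element of $R$. Eve wins an infinite play if every coordinate satisfies its parity condition. A winning strategy for Eve would unravel to a common model. So by (F5) Adam has a positional winning strategy.

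Form the graph of the tuples reachable under this strategy, with an edge from $\vec q$ to each of Adam's replies to a move at $\vec q$. Every infinite path in it violates one of the parity conditions. For vectors $w^1,\dots,w^l$, put $w(\vec q)=\bigwedge_jw^j_{q_j}$. By \eqref{e:nabla}, and since $\nabla S=\bot$ when $\bot\in S$, every vertex $\vec q$ has the following property:
\begin{equation}\label{e:step}
\text{if }\textstyle\bigwedge_j\delta_{q_j}(w^j)\neq\bot\text{, then }w(\vec q\,')\neq\bot\text{ for some successor }\vec q\,'\text{ of }\vec q.
\end{equation}

Call a nonempty set $X$ of vertices \emph{live} if there are vectors $w^j$ such that
\begin{enumerate}
\item $w(\vec q)\neq\bot$ for $\vec q\in X$, and $w(\vec q)=\bot$ for all successors $\vec q$ of $X$ that lie outside $X$;
\item $w^j$ is $d_j$-good, where $d_j$ is the largest priority of a $j$-th coordinate in $X$.
\end{enumerate}
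If the lemma fails, the vertices with $v(\vec q)\neq\bot$ form a live set. Take a minimal live set $X$, with vectors $w^j$. By \eqref{e:step}, every vertex of $X$ has a successor in $X$. A terminal strongly connected component of $X$ is again live, so $X$ is strongly connected. Hence some path in $X$ visits all its vertices infinitely often, and so $d=d_j$ is odd for some $j$.

For $q\in Q_j$ of priority $d$, put
\[
\rho_q=\bigvee\Big\{\bigwedge_{j'\neq j}w^{j'}_{q_{j'}}\Bigm|\vec q\in X,\ q_j=q\Big\},\qquad u_q=w^j_q\land\neg\rho_q,
\]
and let $w'=\Sol_{d-1}(w^j[u])$. Then $w'\leq w^j$. The tuple $u$ is strictly below the entries of $w^j$ of priority $d$, which form a least prefixpoint. So $\delta_q(w')\not\leq u_q$ for some $q$ of priority $d$. As $\delta_q(w')\leq\delta_q(w^j)=w^j_q$, this means that $\delta_q(w')\land\rho_q\neq\bot$.

Now replace $w^j$ by $w'$, and let $X'$ consist of the vertices of $X$ whose meet is still nonzero. By \eqref{e:step} and condition~1, the set $X'$ is nonempty. By the choice of $u$, it contains no vertex whose $j$-th coordinate has priority $d$. Since $w'$ is $(d-1)$-good, $X'$ is a live proper subset of $X$. This is a contradiction.
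\end{proof}

Both applications start in the same way. Let $\varphi$ be built from letters by repeatedly forming substitution instances $\psi=\gamma(\psi_1,\dots,\psi_k)$ of certain connectives $\gamma$. Suppose that $\varphi$ has a nonzero value in an algebra $B$. By \eqref{e:alg}, our task is to show that $\varphi$ is satisfiable.

Take a letter $r_\psi$ for each formula $\psi$ in the construction, with $r_p=p$, and give it the value of $\psi$. It suffices to find a model in which $r_\varphi$ holds at the root and every \emph{definition}
\[
r_\psi\leftrightarrow\gamma(r_{\psi_1},\dots,r_{\psi_k})
\]
holds at all reachable points.

Fix a finite set of letters with values in $B$ that includes the $r_\psi$. The \emph{type automaton} has as its states the Boolean types $t$ over these letters, all with priority $0$. Its transition $\delta_t$ is the disjunction of the terms $t\land\nabla S$ that are nonzero in $B$. Its initial state is a nonzero type containing $r_\varphi$. The values of the types form a good vector. Each term $t\land\nabla S$ decides all fixpoint-free formulas of modal depth at most one. So if such a formula has value $\top$ in $B$, it holds at all reachable points of any accepted model.

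By Lemma~\ref{l:product}, it now suffices to find, for each definition, an automaton that enforces it in the presence of the type automaton, together with a good vector whose initial entry is $\top$.

\subsection{Finitely many connectives}

\begin{theorem}\label{t:finite}
For every $m$ one can compute $m'$ such that every valid formula of $\C_m$ is derivable in $\K(\C_{m'})$.
\end{theorem}

\begin{proof}
Let $\gamma(\vec p)$ range over a finite set of connectives that generates $\C_m$. By (F2), take an automaton $\bbA_\gamma$ for $\Box^*(r\leftrightarrow\gamma(\vec p))$. Let $\chi_\gamma$ be the formula, obtained from its maps $\Sol_d$, that defines acceptance. Then $\chi_\gamma[\gamma/r]$ is valid, and by (F1) we can find a derivation of it. Choose $m'\geq m$ so that $\C_{m'}$ contains these derivations and all the formulas used to define the maps $\Sol_d$.

In a $\C_{m'}$-algebra these maps are defined everywhere, and $\chi_\gamma[\gamma/r]=\top$. For each definition, use the copy of $\bbA_\gamma$ with suitably renamed letters. Its full solution is a good vector with initial entry $\top$.
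\end{proof}

\subsection{The alternation-free fragment}

\begin{theorem}\label{t:af}
The system $\K(\Lv_1)$ is complete. Consequently, $\K(\Lv_n)$ is complete if and only if $n\leq1$.
\end{theorem}

\begin{proof}
The fragment $\Lv_1$ is generated under substitution by the connectives $\gamma\in\Sigma_1$, which include negation. Let $B$ be an $\Lv_1$-algebra. By Beki\v{c}'s principle, every finite system of positive fixpoint-free equations has a least prefixpoint in $B$.

Fix a definition, with connective $\gamma$. Then $\gamma$ is a component of the least solution of a system $z=t_z$ $(z\in Z)$, where each $t_z$ is a lattice combination of parameter literals and of terms $\dia z'$ and $\Box z'$. To obtain the system, introduce a variable for each subformula and solve for the unguarded occurrences. This is correct both in $B$ and in Kripke models. Let $(n_z)$ be the least solution in $B$. Introduce letters $r_z$ with values $n_z$, one of them being $r_\psi$. The type automaton ensures that the $r_z$ form a fixpoint of the system. It remains to ensure that this fixpoint is below the least one.

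We use the subset construction~\cite{AN,SV} with breakpoints~\cite{MH}. For $S\subseteq Z$, let $\sigma_S$ be the disjunction of all terms $\lambda\land\nabla\mathcal T$, with $\lambda$ a conjunction of parameter literals and $\mathcal T\subseteq\wp(Z)$, for which
\[
\lambda\land\nabla\big\{\textstyle\bigwedge T\mid T\in\mathcal T\big\}\to\bigwedge_{z\in S}t_z
\]
is valid. For $a\in B^Z$, put $\hat a_S=\bigwedge_{z\in S}a_z$. Then $\sigma_S(\hat a)=\bigwedge_{z\in S}t_z(a)$. Let $y_\emptyset=\top$, and let $(y_S)_{S\neq\emptyset}$ be the least solution of $y_S=\sigma_S(y)$. Note that $\sigma_\emptyset(y)=\top$ as well.

We claim that $\hat n\leq y$. Put $w_S=\bigwedge_{S'}(y_{S'}\to y_{S\cup S'})$, so that $w_\emptyset=\top$. By \eqref{e:nabla},
\[
\sigma_S(w)\land y_{S'}=\sigma_S(w)\land\sigma_{S'}(y)\leq\sigma_{S\cup S'}(y)=y_{S\cup S'}.
\]
So $w$ is a prefixpoint, and $y\leq w$. In other words, $y_S\land y_{S'}\leq y_{S\cup S'}$. For $a_z=y_{\{z\}}$ this gives $\hat a\leq y$, and so $t_z(a)=\sigma_{\{z\}}(\hat a)\leq a_z$. Hence $n\leq a$, and the claim follows.

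Consider the automaton with states $\wp(Z)$ and initial state $\emptyset$. A nonempty state $S$ has priority $1$ and transition $\sigma_S$. The state $\emptyset$ has priority $2$ and transition
\[
\bigvee_{S\subseteq Z}\Big(\bigwedge_{z\in S}r_z\land\bigwedge_{z\notin S}\neg r_z\land\sigma_S\Big).
\]
By the claim, this transition has value $\top$ at $y$. So $y$ is a good vector with initial entry $\top$.

Suppose that this automaton and the type automaton accept a model. Consider the tree of plays that follow a winning strategy for the former. It has no infinite path of nonempty states. By well-founded induction, a node with state $S$ lies in the component $z$ of the least solution for every $z\in S$. Hence, at a node with state $\emptyset$, each $r_z$ implies the component $z$ of the least solution. A second well-founded induction, using $r_z\to t_z(\vec r)$, extends this to all nodes. So the definition is enforced, and $\K(\Lv_1)$ is complete.

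The case $n=0$ is the completeness of $\K$, and the case $n\geq2$ is Corollary~\ref{c:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Arn} A.~Arnold, The $\mu$-calculus alternation-depth hierarchy is strict on binary trees, RAIRO Theoretical Informatics and Applications 33 (1999) 329--339.

\bibitem{AN} A.~Arnold, D.~Niwi\'nski, Rudiments of $\mu$-calculus, North-Holland, 2001.

\bibitem{BGL} D.~Berwanger, E.~Gr\"adel, G.~Lenzi, The variable hierarchy of the $\mu$-calculus is strict, Theory of Computing Systems 40 (2007) 437--466.

\bibitem{Brad} J.~Bradfield, Simplifying the modal mu-calculus alternation hierarchy, in: STACS 1998, LNCS 1373, Springer, 1998.

\bibitem{DH} G.~D'Agostino, M.~Hollenberg, Logical questions concerning the $\mu$-calculus, Journal of Symbolic Logic 65 (2000) 310--332.

\bibitem{DL} G.~D'Agostino, G.~Lenzi, On modal $\mu$-calculus with explicit interpolants, Journal of Applied Logic 4 (2006) 256--278.

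\bibitem{Enq} S.~Enqvist, Flat modal fixpoint logics with the converse modality, arXiv:1710.04628.

\bibitem{ESV} S.~Enqvist, F.~Seifan, Y.~Venema, Completeness for the modal $\mu$-calculus: separating the combinatorics from the dynamics, Theoretical Computer Science 727 (2018) 37--100.

\bibitem{JW} D.~Janin, I.~Walukiewicz, Automata for the modal $\mu$-calculus and related results, in: MFCS 1995, LNCS 969, Springer, 1995.

\bibitem{Kozen} D.~Kozen, Results on the propositional $\mu$-calculus, Theoretical Computer Science 27 (1983) 333--354.

\bibitem{Kripke} S.~Kripke, Outline of a theory of truth, Journal of Philosophy 72 (1975) 690--716.

\bibitem{MV} J.~Marti, Y.~Venema, Focus-style proof systems and interpolation for the alternation-free $\mu$-calculus, arXiv:2103.01671.

\bibitem{MH} S.~Miyano, T.~Hayashi, Alternating finite automata on $\omega$-words, Theoretical Computer Science 32 (1984) 321--330.

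\bibitem{RV} J.~Rooduijn, Y.~Venema, Filtration and canonical completeness for continuous modal $\mu$-calculi, arXiv:2109.08321.

\bibitem{San} L.~Santocanale, Completions of $\mu$-algebras, Annals of Pure and Applied Logic 154 (2008) 27--50; arXiv:math/0508412.

\bibitem{SV} L.~Santocanale, Y.~Venema, Completeness for flat modal fixpoint logics, Annals of Pure and Applied Logic 162 (2010) 55--82; arXiv:0812.2390.

\bibitem{SchV} L.~Schr\"oder, Y.~Venema, Completeness of flat coalgebraic fixpoint logics, arXiv:1004.2717.

\bibitem{Stir} C.~Stirling, A proof system with names for modal mu-calculus, arXiv:1309.5129.

\bibitem{Tam} K.~Tamura, Tableau consequence under positive contexts: a reconstruction of Walukiewicz's completeness proof, arXiv:2611.30009.

\bibitem{Wal} I.~Walukiewicz, Completeness of Kozen's axiomatisation of the propositional $\mu$-calculus, Information and Computation 157 (2000) 142--182.

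\bibitem{Ziel} W.~Zielonka, Infinite games on finitely coloured graphs with applications to automata on infinite trees, Theoretical Computer Science 200 (1998) 135--183.

\end{thebibliography}

\end{document}
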